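# Sparse ECA: A Short Proof of the Optimal Rate for Every Scatter Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the main theorem of Han and Liu on elliptical component analysis (ECA): the restricted spectral norm bound for the multivariate Kendall's tau matrix that yields the optimal rate for sparse ECA. The proof rests on two Gaussian integrals and Jensen's inequality. It needs no Orlicz norms, beta moments, covering nets, or quoted concentration inequalities. It also gives a stronger statement. The term involving the condition number disappears, so the optimal rate no longer has to be verified model by model. In the non-sparse setting, the same tools remove the factor $\log d$ from the effective rank bound.

## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$ from $n$ observations. It can be inconsistent when $d$ is comparable to $n$ (Johnstone and Lu, 2009). If the leading eigenvector has only $s$ nonzero entries and the data are subgaussian, a search over supports attains the minimax rate $\sqrt{s\log(ed/s)/n}$ (Vu and Lei, 2012).

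Han and Liu (2018), abbreviated HL below, obtained this rate for elliptical data with arbitrarily heavy tails. Their method replaces the sample covariance matrix by the multivariate Kendall's tau matrix $\widehat K$. Its mean is $K=\mathbb E SS^T$, where $S$ is the normalized difference of two observations. Put

$$L_s:=s\{3+\log(d/s)\}+\log(1/\alpha).$$

Their main result says that, if $L_s/n\to0$, then for large $n$ and with probability at least $1-2\alpha$,

$$\|\widehat K-K\|_{2,s}\le C_0\{B+\lambda_1(K)\}\sqrt{L_s/n}.\tag{1.1}$$

Here $C_0$ is an unspecified absolute constant and, with $q=\operatorname{rank}(\Sigma)$,

$$B=2\sup_{\|v\|_2=1}\|v^TS\|_{\psi_2}^2\quad\text{(HL Theorem 4.1)},\qquad B=\frac{4\lambda_1(\Sigma)}{q\lambda_q(\Sigma)}\wedge1\quad\text{(HL Theorem 4.2)}.$$

Much of the work in HL goes into the term $B$. It is first estimated through the moments of a ratio of quadratic forms. To reach the optimal rate, it must then be compared with $\lambda_1(K)$, and this is done separately for three classes of covariance matrices.

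We show that it is easier to prove (1.1) with $B=0$. The results are as follows.

(i) Inequality (1.1) holds with $B=0$ and $C_0=80\pi$, for every $\Sigma$ and every $n\ge L_s$.

(ii) Sparse ECA attains the rate $\sqrt{s\log(ed/s)/n}$ whenever $\lambda_2(\Sigma)/\lambda_1(\Sigma)$ stays away from one, whatever the rest of the spectrum.

(iii) Under the same gap condition, non-sparse ECA attains the rate $\sqrt{r/n}$, where $r$ is the effective rank of $\Sigma$.

Table 1 compares the two proofs of the main theorem.

Table 1: The steps leading to the rate $\lambda_1(K)\sqrt{L_s/n}$.

| Step | HL | This paper |
|---|---|---|
| Tail of $v^TS$ | maximization of a ratio of quadratic forms, beta moments, Stirling's formula | two cases, one Gaussian integral each |
| Moment generating function | quoted properties of the $\psi_1$ and $\psi_2$ norms | one Taylor inequality |
| Dependence between pairs | Hoeffding's averaging | the same |
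| Supremum over sparse vectors | net, covering bound, approximation lemma | Jensen's inequality on a ball |
| Comparison with $\lambda_1(K)$ | chi-square deviation bounds, then three special models | Cauchy–Schwarz, for all $\Sigma$ |

### 1.1 Related Works

The multivariate Kendall's tau goes back to Choi and Marden (1998), and Marden (1999) showed that $K$ has the eigenvectors of $\Sigma$. Dürre, Tyler and Vogel (2016) wrote the eigenvalues of $K$ as one-dimensional integrals. The identity behind our Proposition 2.1 is a consequence of their formula, which we rederive. Zhao, Wang and Feng (2024) extended (1.1) to the spatial sign covariance matrix, retaining both forms of $B$. Feng (2026) surveys the area.

Several devices below are borrowed. The reduction of a U-statistic to independent pairs is due to Hoeffding (1963). Replacing a supremum by an average is the PAC-Bayesian idea, applied to covariance matrices by Catoni (2016), Oliveira (2016) and Zhivotovskiy (2024). In particular, Lemma A.2 is a sparse version of the averaging over balls in Section 2.1 of Zhivotovskiy (2024), written without entropy. The Gaussian translation in Section A.3 comes from the same line of work. The perturbation inequality (A.5) is from Vu and Lei (2012).

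Splitting a ratio according to the size of its denominator is also standard, and HL do so to estimate the eigenvalues of $K$. Our main observation, Lemma A.1, is that such a split controls an exponential moment of $(v^TS)^2$ at the correct scale for every $\Sigma$. All borrowed steps are proved in full.

### 1.2 Notation

For a symmetric matrix $M$, the eigenvalues are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$, and $u_1(M)$ is a leading unit eigenvector. With $\|v\|_0$ counting the nonzero entries of $v$, let

$$\|M\|_{2,s}:=\max\{|v^TMv|:\|v\|_2=1,\ \|v\|_0\le s\},\qquad \|M\|_2:=\|M\|_{2,d}.$$

We abbreviate

$$\lambda_j:=\lambda_j(\Sigma),\qquad r:=\operatorname{Tr}(\Sigma)/\lambda_1,\qquad \Delta:=\widehat K-K,\qquad \rho(x):=\sqrt x\vee x.$$

The norm $\|W\|_{\psi_2}:=\sup_{k\ge1}k^{-1/2}(\mathbb E|W|^k)^{1/k}$ appears only in comparisons with HL.

### 1.3 Paper Organization

Section 2 sets up the model. Section 3 states the main theorem and its consequence for sparse ECA, and Section 4 treats the non-sparse setting. Proofs are in Appendix A. The main theorem needs only identity (2.1) and Section A.2.1.

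## 2 Background

### 2.1 Elliptical Distribution

We write $X\sim EC_d(\mu,\Sigma,\xi)$ when $X$ has the law of $\mu+\xi AU$. Here $A\in\mathbb R^{d\times q}$ has rank $q\ge1$, $AA^T=\Sigma$, the vector $U$ is uniform on the unit sphere of $\mathbb R^q$, and $\xi\ge0$ is independent of $U$. As in HL, the law of $X$ is continuous, so independent copies are almost surely distinct. No moment of $\xi$ is required. Throughout, $X_1,\dots,X_n$ are independent copies of $X$ and $n\ge2$.

### 2.2 Multivariate Kendall's tau

Let $S_{ij}:=(X_i-X_j)/\|X_i-X_j\|_2$ and $S:=S_{12}$. The sample and population matrices are

$$\widehat K:=\binom n2^{-1}\sum_{i<j}S_{ij}S_{ij}^T,\qquad K:=\mathbb E SS^T.$$

Each is positive semidefinite with trace one.

We have $X_1-X_2=A(\xi_1U_1-\xi_2U_2)$. The vector in parentheses is rotation invariant and almost surely nonzero. Its direction is therefore uniform, like that of a standard Gaussian vector. This gives the well-known identity

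$$S\overset{\mathsf d}=Z/\|Z\|_2,\qquad Z\sim N_d(0,\Sigma).\tag{2.1}$$

The next proposition is used only to pass from matrices to eigenvectors.

**Proposition 2.1.** If $\lambda_1>\lambda_2$, then $u_1(K)=\pm u_1(\Sigma)$ and

$$\lambda_1(K)-\lambda_2(K)\ge\frac4{\pi^2}\cdot\frac{\lambda_1-\lambda_2}{\operatorname{Tr}(\Sigma)}.$$

## 3 Sparse ECA via a Combinatoric Program

The sparse ECA estimator $\widehat u_s$ maximizes $v^T\widehat Kv$ over unit vectors with $\|v\|_0\le s$. Its error is governed by the restricted spectral norm of $\Delta$, which the main theorem bounds.

**Theorem 3.1.** Let $1\le s\le d$ and $0<\alpha<1$. With probability at least $1-\alpha$,

$$\|\widehat K-K\|_{2,s}\le\frac{160}{r}\,\rho(L_s/n)\le80\pi\,\lambda_1(K)\,\rho(L_s/n).$$

For $n\ge L_s$, this is (1.1) with $B=0$. It therefore contains the bounds of HL Theorems 4.1 and 4.2. The first inequality of the next corollary likewise contains HL Corollary 4.1.

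**Corollary 3.1.** Suppose that $\lambda_1>\lambda_2$ and $\|u_1(\Sigma)\|_0\le s\le d$. With probability at least $1-\alpha$, both of the following hold:

$$|\sin\angle(\widehat u_s,u_1(\Sigma))|\le\frac{160\pi\,\lambda_1(K)}{\lambda_1(K)-\lambda_2(K)}\sqrt{\frac{L_{2s}}n},\qquad
|\sin\angle(\widehat u_s,u_1(\Sigma))|\le\frac{80\pi^2\lambda_1}{\lambda_1-\lambda_2}\sqrt{\frac{L_{2s}}n}.$$

**Remark 3.2.** Deleting $B$ can change the order of the bound. For $\Sigma=\operatorname{diag}(2,1,\dots,1,1/d)$, HL Theorem 4.2 has $B=1$, whereas $1/r$ is of order $1/d$.

**Remark 3.3.** For $d\ge2$, every entry of $\Delta$ is at most $\|\Delta\|_{2,2}$ in absolute value. Also $1/r\le\lambda_1/(q\lambda_q)$. Theorem 3.1 with $s=2$, and with $\alpha^2$ in place of $\alpha$, thus gives the entrywise bound in HL Theorem 5.3. HL prove that bound separately to analyze their computationally efficient algorithm.

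HL Theorems 4.1 and 4.2 also contain side assertions about the $\psi_2$ norm. Our proof does not use them, but we include them so that both theorems are recovered in full.

**Proposition 3.4.** Let $Y\sim N_d(0,I_d)$. Then

$$\sup_{\|v\|_2=1}\|v^TS\|_{\psi_2}=\sup_{\|v\|_2=1}\Bigg\|\frac{\sum_jv_j\sqrt{\lambda_j}\,Y_j}{(\sum_j\lambda_jY_j^2)^{1/2}}\Bigg\|_{\psi_2}\le\sqrt{\frac{\lambda_1}{q\lambda_q}}\wedge1.$$

## 4 ECA: Non-Sparse Setting

Without sparsity, the estimator is $u_1(\widehat K)$ and the relevant quantity is $\|\Delta\|_2$. Averaging over a Gaussian vector in place of a ball gives the following by-product.

**Theorem 4.1.** Let $0<\alpha<1$. With probability at least $1-\alpha$,

$$\|\widehat K-K\|_2\le\frac{96}{r}\,\rho\Big(\frac{r+\log(2/\alpha)}n\Big).$$

Together with Proposition 2.1 and (A.5) for $s=d$, this gives, when $\lambda_1>\lambda_2$,

$$|\sin\angle(u_1(\widehat K),u_1(\Sigma))|=O_P\Big(\frac{\lambda_1}{\lambda_1-\lambda_2}\sqrt{\frac rn}\Big).$$

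**Remark 4.2.** HL Theorem 3.1 uses the matrix Bernstein inequality to obtain the rate $\lambda_1(K)\sqrt{r^*(K)\log(d/\alpha)/n}$, where $r^*(K)=1/\lambda_1(K)$. Inequality (A.4), and Jensen's inequality applied to Lemma A.1, give $2/\pi\le r/r^*(K)\le8\log3$. Theorem 4.1 therefore recovers that rate and removes its factor $\log d$. It does not recover the numerical constant $16/3$ in their non-sparse bound.

## A Proofs

Rescaling $\Sigma$ changes neither $r$ nor the law in (2.1). We therefore take $\lambda_1=1$, so that $r=\operatorname{Tr}(\Sigma)$. When computing expectations of functions of $S$, we take $S=Z/\|Z\|_2$.

### A.1 Proofs of Results in Section 2

*Proof of Proposition 2.1.* In an eigenbasis of $\Sigma$, the coordinates of $S$ are $\sqrt{\lambda_j}\,Y_j/\sqrt D$, where $Y\sim N_d(0,I_d)$ and $D:=\sum_j\lambda_jY_j^2$. Changing the sign of one $Y_j$ shows that $K$ is diagonal in this basis, with entries $\kappa_j=\mathbb E(\lambda_jY_j^2/D)$.

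Fix $j\ge2$ and $t\ge0$. Under the probability measure obtained by weighting with $e^{-tD}$, the $Y_i$ are independent centered Gaussians with variances $(1+2t\lambda_i)^{-1}$. Since

$$\frac{\lambda_1}{1+2t\lambda_1}-\frac{\lambda_j}{1+2t\lambda_j}=\frac{\lambda_1-\lambda_j}{(1+2t\lambda_1)(1+2t\lambda_j)},$$

we get $\mathbb E\{(\lambda_1Y_1^2-\lambda_jY_j^2)e^{-tD}\}=(\lambda_1-\lambda_j)\,\mathbb E\{Y_1^2Y_j^2e^{-tD}\}$. Integrating over $t>0$ and applying Cauchy–Schwarz gives

$$\kappa_1-\kappa_j=(\lambda_1-\lambda_j)\,\mathbb E\frac{Y_1^2Y_j^2}{D}\ge(\lambda_1-\lambda_j)\frac{(\mathbb E|Y_1Y_j|)^2}{\mathbb ED}=\frac4{\pi^2}\cdot\frac{\lambda_1-\lambda_j}{\operatorname{Tr}(\Sigma)}.$$

Both claims follow. ∎

### A.2 Proofs of Results in Section 3

#### A.2.1 Proof of Theorem 3.1

The first lemma handles a single direction. The second replaces the supremum over directions by an average.

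**Lemma A.1.** If $\|v\|_2\le1$, then $\mathbb E\exp\{r(v^TS)^2/8\}\le3$.

*Proof.* If $\|Z\|_2^2\ge r/3$, then $r(v^TS)^2\le3(v^TZ)^2$. Otherwise, $r(v^TS)^2/8\le r/8\le r/3-\|Z\|_2^2/2$. Hence

$$\mathbb Ee^{r(v^TS)^2/8}\le\mathbb Ee^{3(v^TZ)^2/8}+e^{r/3}\,\mathbb Ee^{-\|Z\|_2^2/2}=\Big(1-\tfrac34v^T\Sigma v\Big)^{-1/2}+e^{r/3}\prod_j(1+\lambda_j)^{-1/2}.$$

The first term is at most $2$. Since $1+x\ge2^x$ on $[0,1]$, the second is at most $e^{r/3}2^{-r/2}\le1$. ∎

For $J\subset\{1,\dots,d\}$, let $x_J,y_J$ be independent and uniform on the unit ball of the coordinate subspace $\mathbb R^J$. They are also independent of the data.

**Lemma A.2.** Every fixed symmetric matrix $M$ satisfies

$$\exp(\|M\|_{2,s}/4)\le4^s\sum_{|J|=s}\mathbb E\exp(x_J^TMy_J).$$

*Proof.* Choose $J$ of size $s$ and unit vectors $u$ and $v=\pm u$ in $\mathbb R^J$ with $u^TMv=\|M\|_{2,s}$. The balls of radius $1/2$ about $u/2$ and $v/2$ lie inside the unit ball. With probability $4^{-s}$, the point $x_J$ falls in the first and $y_J$ in the second. Given this event, $x_J^TMy_J$ has mean $u^TMv/4$. Jensen's inequality now gives $\mathbb E\exp(x_J^TMy_J)\ge4^{-s}\exp(u^TMv/4)$. ∎

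*Proof of Theorem 3.1.* Let $m:=\lfloor n/2\rfloor\ge n/3$. The matrix $m\widehat K$ is the average, over permutations $\sigma$ of the sample, of

$$\sum_{i=1}^mS_{\sigma(2i-1)\sigma(2i)}S_{\sigma(2i-1)\sigma(2i)}^T.$$

Each such sum consists of $m$ independent copies of $SS^T$. By convexity of the exponential,

$$\mathbb E\exp(m\,x^T\widehat Ky)\le\big[\mathbb E\exp\{(x^TS)(y^TS)\}\big]^m\qquad(x,y\in\mathbb R^d).\tag{A.1}$$

For $|\theta|\le1$, the exponential series gives $e^{\theta z}\le1+\theta z+\theta^2(e^{|z|}-1)$. Thus any random variable $V$ with $\mathbb Ee^{|V|}<\infty$ satisfies

$$\log\mathbb Ee^{\theta V}\le\theta\,\mathbb EV+\theta^2(\mathbb Ee^{|V|}-1).\tag{A.2}$$

Take $x,y$ in the unit ball and $V=r(x^TS)(y^TS)/8$, so that $\mathbb EV=r\,x^TKy/8$. Since $e^{|ab|}\le(e^{a^2}+e^{b^2})/2$, Lemma A.1 gives $\mathbb Ee^{|V|}\le3$. For $0<\theta\le1$, inequalities (A.1) and (A.2) yield

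$$\mathbb E\exp(\theta mr\,x^T\Delta y/8)\le e^{2\theta^2m}.\tag{A.3}$$

Apply Lemma A.2 to $M=\theta mr\Delta/8$ and take expectations over the data. By (A.3) and $\binom ds\le(ed/s)^s$,

$$\mathbb E\exp(\theta mr\|\Delta\|_{2,s}/32)\le4^s\binom ds e^{2\theta^2m}\le\alpha\,e^{L_s+2\theta^2m}.$$

Choose $\theta=1\wedge\sqrt{L_s/n}$. By Markov's inequality, with probability at least $1-\alpha$,

$$r\|\Delta\|_{2,s}\le32\Big(2\theta+\frac{3L_s}{\theta n}\Big)\le160\,\rho(L_s/n).$$

This is the first inequality of the theorem. The second follows from Cauchy–Schwarz with $u=u_1(\Sigma)$:

$$\frac2\pi=(\mathbb E|u^TZ|)^2\le\mathbb E\frac{(u^TZ)^2}{\|Z\|_2^2}\cdot\mathbb E\|Z\|_2^2\le\lambda_1(K)\,r.\tag{A.4}$$

∎

#### A.2.2 Proof of Corollary 3.1

*Proof.* Write $u=u_1(\Sigma)$, $\widehat u=\widehat u_s$, $\delta=|\sin\angle(\widehat u,u)|$ and $s'=2s\wedge d$. By Proposition 2.1, $u$ is the leading eigenvector of $K$. Because $u$ is feasible, $\widehat u^T\widehat K\widehat u\ge u^T\widehat Ku$. Therefore

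$$\{\lambda_1(K)-\lambda_2(K)\}\delta^2\le u^TKu-\widehat u^TK\widehat u\le(\widehat u-u)^T\Delta(\widehat u+u)\le2\delta\|\Delta\|_{2,s'}.$$

The last step holds because $\widehat u\pm u$ are supported on a common set of size $s'$ and $\|\widehat u-u\|_2\|\widehat u+u\|_2=2\delta$. Hence

$$\delta\le\frac{2\|\Delta\|_{2,s'}}{\lambda_1(K)-\lambda_2(K)}.\tag{A.5}$$

If $L_{2s}>n$, both asserted bounds exceed one. Otherwise $L_{s'}\le L_{2s}\le n$, since $t\{3+\log(d/t)\}$ increases on $(0,2d]$. Inserting the second bound of Theorem 3.1 into (A.5) gives the first assertion. Inserting its first bound and using Proposition 2.1 gives the second. ∎

#### A.2.3 Proof of Proposition 3.4

*Proof.* The equality is (2.1) written in an eigenbasis of $\Sigma$. The bound by one holds because $|v^TS|\le1$.

Write $(Y_1,\dots,Y_q)^T=RU$, where the length $R$ is independent of the uniform direction $U$. Since $\sum_j\lambda_jY_j^2\ge\lambda_qR^2$, the ratio in the proposition is at most $|w^TU|$ in absolute value, where $w_j=v_j\sqrt{\lambda_j/\lambda_q}$ for $j\le q$. The variable $w^TU$ has the law of $\|w\|_2Y_1/R$, and $\|w\|_2^2\le\lambda_1/\lambda_q$.

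For $k\ge1$, put $p=\lceil k/2\rceil\le k$. Independence, Jensen's inequality and the arithmetic–geometric mean inequality give

$$\mathbb E(Y_1/R)^{2p}=\frac{\mathbb EY_1^{2p}}{\mathbb ER^{2p}}\le\frac{1\cdot3\cdots(2p-1)}{q^p}\le(p/q)^p.$$

Thus $(\mathbb E|Y_1/R|^k)^{1/k}\le\sqrt{k/q}$, which proves the claim. ∎

### A.3 Proofs of Results in Section 4

*Proof of Theorem 4.1.* Let $L=r+\log(2/\alpha)$ and $c=r/16$. Let $g\sim N_d(0,I_d/r)$ be independent of everything else. For fixed $\theta\in[-1,1]$, define

$$F(w):=\theta c\,w^T\widehat Kw-\log\mathbb E_S\exp\{\theta c(w^TS)^2\}.$$

By (A.1), $\mathbb Ee^{mF(w)}\le1$ for each $w$. Markov's inequality then gives $\mathbb E_ge^{mF(g)}\le2/\alpha$ with probability at least $1-\alpha/2$. On this event, translating the Gaussian density and applying Jensen's inequality shows that, for every unit vector $v$,

$$\frac2\alpha\ge\mathbb E_g\exp\{mF(v+g)-rv^Tg-r/2\}\ge\exp\{m\,\mathbb E_gF(v+g)-r/2\}.$$

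Thus $\mathbb E_gF(v+g)\le L/m$.

To bound this mean from below, put $V=c\{(v+g)^TS\}^2$. Since $\|S\|_2=1$, the variable $\gamma=\sqrt r\,g^TS$ is standard normal and independent of $S$. We have $0\le V\le r(v^TS)^2/8+\gamma^2/8$, so Lemma A.1 gives $\mathbb Ee^V\le3\cdot2/\sqrt3<4$. Both $K$ and $\widehat K$ have trace one, so

$$\mathbb EV=c(v^TKv+1/r),\qquad\mathbb E_g(v+g)^T\widehat K(v+g)=v^T\widehat Kv+1/r.$$

By concavity of the logarithm and (A.2),

$$\mathbb E_gF(v+g)\ge\theta c(v^T\widehat Kv+1/r)-\log\mathbb Ee^{\theta V}\ge\theta c\,v^T\Delta v-3\theta^2.$$

Apply this for $\theta=\pm\theta_0$, where $\theta_0=1\wedge\sqrt{L/n}$. With probability at least $1-\alpha$,

$$c\|\Delta\|_2\le3\theta_0+\frac{3L}{\theta_0n}\le6\rho(L/n),$$

as claimed. ∎
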